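# One ReLU Layer Can Beat the Square-Root Frontier: Affine Readout After the Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

When $F\ge 2d$ features are stored linearly in $d$ dimensions, some feature ceases to be affinely separable at sparsity about $\sqrt{2d}$. A network reads its code after a ReLU, and that step has so far been measured as a loss. We show that it can be a polynomial gain. For $F\le d^{1+o(1)}$ there is a single layer of $d$ ReLUs after which every feature of every Boolean state is affinely separable up to sparsity $d^{10/19-o(1)}$, with margin $\exp(-d^{o(1)})$. The exponent remains above $1/2$ for $F=d^{1+\delta}$ with $\delta<1/76$.

We also identify what the gain depends on. Suppose active amplitudes range over $[\alpha,1]$ for a fixed $\alpha<1$. Then at polynomial load, every layer with a Lipschitz activation has margin at most $\exp(-d^{\Omega(1)})$ at sparsity $d^{1/2+\Omega(1)}$. The same bound holds on Boolean states if each neuron has few distinct weights or if the activation is analytic in a strip. The construction is asymptotic, and we make no claim about what training finds.

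## 1 Introduction

A code $\Phi\in\mathbb R^{d\times F}$ with $F>d$ stores a sparse state $b$ as $\Phi b$. Its *frontier* is the largest sparsity at which the presence of each feature can be decided by an affine rule. Borobia, Seguí-Mas and Tormo-Carbó [1] compute the frontier by linear programming and bound it through leverage: a feature of leverage $h\le1/2$ is lost once $s\ge1+\sqrt{(F-1)h/(1-h)}$. Some feature has $h\le d/F$, so every code with $F\ge2d$ satisfies

$$\text{frontier of }\Phi b\;<\;1+\sqrt{2d}.\tag{1}$$

The networks of [1] read $\mathrm{ReLU}(\Phi b)$, to which neither the programme nor the bound applies. The authors estimate by sampling how much frontier the ReLU costs, and wherever they can measure a difference it is a loss. We ask the opposite question. **Can the nonlinearity carry a code past (1) without adding any neurons?**

**The answer in brief.** It can, by a power of $d$. At polynomial load and subexponential margin, this is possible on Boolean states and impossible once amplitudes vary over an interval.

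### 1.1 Why a gain is unexpected

A coordinatewise map adds no information to $\Phi b$. On each activation pattern the layer is affine of rank at most $d$, so it still has cross-talk. Using the neurons as Boolean tests, as in a Bloom filter, leads to superimposed codes, which also stop at sparsity of order $\sqrt d$.

The gain comes from letting the state decide which features a neuron serves. We divide the features into blocks and give each block a small linear code. A sparse state can overload only a few blocks. A shared pool of neurons recognises those blocks and measures their cross-talk, which the probe then subtracts.

### 1.2 Contributions

1. **One ReLU layer exceeds the frontier of every linear code** (Theorem 2). For example, $d^{1.003}$ features can be read at sparsity $d^{0.52}$. To our knowledge, all earlier worst-case guarantees for one overcomplete ReLU layer have $s=O(\sqrt d)$.

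2. **Graded amplitudes restore the square root** (Theorem 8). So do quantised weights and analytic activations. Up to the stated dependence on the margin, this extends the quadratic barrier for linear encoders [1, 2] to nonlinear ones.

3. **The barrier needs a margin hypothesis** (Proposition 14). On Boolean states, softplus or GELU attains frontier $\lfloor d/2\rfloor$ for any number of features. This follows from a classical polynomial embedding.

### 1.3 Scope

All statements are worst cases over supports. Layers have biases. We do not determine the optimal exponent for ReLU on Boolean states.

## 2 Problem setting and notation

A *layer* is a map $x(b)=\sigma(\Phi b+\beta)$, where $\sigma$ acts coordinatewise, $\beta\in\mathbb R^d$ is arbitrary, and the columns of $\Phi$ have norm at most one.

| symbol | meaning |
|---|---|
| $d,\ F,\ s$ | width, number of features, sparsity |
| $\alpha\in(0,1]$ | smallest active amplitude; $\alpha=1$ is the Boolean case |
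| $\Omega(s,\alpha)$ | states with at most $s$ nonzero entries, all in $[\alpha,1]$ |
| $\gamma(s,\alpha)$ | margin of the worst feature |

**Definition 1 (Margin and frontier of a layer).** Let $\gamma_i(s,\alpha)$ be half the Euclidean distance between the convex hulls of $\{x(b):b_i\ne0\}$ and $\{x(b):b_i=0\}$, where $b$ ranges over $\Omega(s,\alpha)$. Put $\gamma=\min_i\gamma_i$. The frontier is the largest $s\le F$ with $\gamma(s,\alpha)>0$.

For the identity activation these are the margin and frontier of [1], with sparsity at most $s$. Auxiliary symbols below are local to their section.

## 3 A ReLU layer beyond the square root

**Theorem 2 (The ReLU can raise the frontier).** *Fix $0\le\delta<1/76$ and $0<\vartheta<10/19-2\delta$. For all sufficiently large $d$ and all $F\le d^{1+\delta}$, there is a ReLU layer of width $d$, with unit-norm columns, such that*

$$\gamma(\lfloor d^{\vartheta}\rfloor,1)\ge\exp(-d^{o(1)}).$$

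If $F\ge2d$, the preactivations of this same layer obey (1).

For the proof, fix $\eta\in(0,1]$, let $t$ be a large integer, and set

$$\lambda=\lceil t^\eta\rceil,\qquad N=t^{15},\qquad K=\lambda t^4,\qquad s=\lfloor t^{10}/\lambda^2\rfloor,\qquad \varepsilon=e^{-\sqrt{\log t}}.$$

We use $F=KN=\lambda t^{19}$ features and $t^{19+o(1)}$ neurons. Write $A\lesssim B$ for $A\le t^{o(1)}B$. Since $\varepsilon=t^{-o(1)}$, any quantity $\lesssim\lambda^{-1/2}$ is eventually below $\varepsilon^3$.

Features are pairs $(c,i)\in[K]\times[N]$. Block $c$ has state $b_c\in\{0,1\}^N$ and *load* $\ell_c=\|b_c\|_1$. For $W\subseteq[K]$ put $\ell(W)=\sum_{c\in W}\ell_c$.

### 3.1 Many equations and one inequality cost four neurons

A *test* is the indicator of a system of affine equations with integer coefficients. A *gate* is a function $E(b)\,\mathbf 1\{u(b)\le0\}\,v(b)$, where $E$ is a test, $u$ is an integer affine form and $v$ is a real affine form.

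**Lemma 3 (Gates).** *On $\{0,1\}^F$ a gate is a signed sum of four ReLU neurons. If it has $r$ equations and all its forms are bounded in absolute value by an integer $B\ge2$, the weights are at most $B^{O(r+1)}$.*

*Proof.* Let the equations be $e_1=\dots=e_r=0$. The integer form $e=\sum_a(2B+1)^{a-1}e_a$ vanishes exactly when all of them hold. Checking the cases $e<0$, $e=0$ and $e>0$ gives

$$E\,\mathbf 1\{u\le0\}=\mathbf 1\{(B+1)e+u\le0\}-\mathbf 1\{e+1\le0\}.$$

For any integer form $w$,

$$\mathbf 1\{w\le0\}\,v=\mathrm{ReLU}\big(v+B(1-2w)\big)-\mathrm{ReLU}\big(B(1-2w)\big).\qquad\square$$

### 3.2 Cross-talk as a sum of many small readings

Take positive integers $m,n,\rho$ with $N\log^2t\le n\le t^{20}$ and $\rho\le N/2$, and put $p=\rho/N$. Draw the following independently.

- A matrix $\Psi\in\{\pm m^{-1/2}\}^{m\times N}$ with uniform signs. Set $M=\Psi^\top\Psi$.
- For each block $c$, a matrix $H_c\in\{0,1\}^{n\times N}$ whose rows indicate independent uniform $\rho$-subsets of $[N]$.

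**Lemma 4 (A flat correction).** *With probability $1-o(1)$, every column of every $H_c$ has at most $2np$ ones, and there are matrices $G_c$ with*

$$M-I=G_cH_c,\qquad \max_{i\ne j}|M_{ij}|\le\mu:=\frac{\log t}{\sqrt m},\qquad \max_{i,k}|(G_c)_{ik}|\le g:=\frac{4\mu N}{n\sqrt\rho}.$$

*Proof.* The column bound is Chernoff's inequality, since $np\ge\log^2t$.

A row $w$ of $H_c$ has $\|w\|^2=\rho$ and $\mathbb E\,ww^\top\succeq p\frac{N-\rho}{N-1}I\succeq\frac p2I$. We use the matrix Chernoff bound [3]: if independent positive semidefinite $N\times N$ matrices have norm at most $\rho$ and their sum has expectation $\succeq aI$, then the sum is $\succeq aI/2$ except with probability $Ne^{-a/(8\rho)}$. Hence $H_c^\top H_c\succeq(np/4)I$ except with probability $Ne^{-n/(16N)}$. In that case the columns of $H_c^+=(H_c^\top H_c)^{-1}H_c^\top$ have norm at most $4\sqrt\rho/(np)=g/\mu$.

Set $G_c=(M-I)H_c^+$. Condition on $H_c$ and on column $i$ of $\Psi$. Then $(G_c)_{ik}=\sum_{j\ne i}M_{ij}(H_c^+)_{jk}$ is a Rademacher sum of variance at most $(g/\mu)^2/m$, and $M_{ij}$ for $j\neq i$ is one of variance $1/m$. By Hoeffding's inequality each entry bound fails with probability at most $2e^{-(\log^2t)/2}$. There are polynomially many events. $\square$

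Thus $b_c=Mb_c-G_cH_cb_c$. The first term needs only $m$ linear forms per block. The second needs $n$ readings, but it tolerates errors of total size $o(1/g)$. This tolerance lets different blocks share the neurons that take the readings.

### 3.3 A switch reads whichever block dominates

Fix a threshold $\theta\ge1$. Put $r=\lceil\log^2t\rceil$ and $\nu=\lceil40\sqrt{\log t}\rceil$. Given a row $k\in[n]$ and a set of blocks $W$, define the *data set*

$$T=\{(c,j):c\in W,\ (H_c)_{kj}=1\}.$$

Draw *samples* $Q_1,\dots,Q_\nu\subseteq W\times[N]$, including each feature independently with probability $\min(1,r/\theta)$. Different pairs $(k,W)$ have independent samples.

The *switch* $y_{k,W}(b)\in\{0,1\}$ equals $1$ exactly when both of the following hold:

- $T$ contains exactly one active feature;
- some sample contains between $1$ and $2r$ active features, all from that feature's block.

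A switch is a signed sum of $t^{o(1)}$ tests, however large $W$ is. To see this, let $S_e(X)=\sum_{(c,j)\in X}c^e\,b_{cj}$. Let $E_0$ test $S_0(T)=1$, and let $E_{a,q}$ test $S_e(Q_a)=qS_e(T)$ for $e=0,1,2$.

Suppose $E_0=1$ and the active feature lies in block $c^*$. Then $E_{a,q}=1$ exactly when $Q_a$ has $q$ active features, all in block $c^*$. Indeed, the three equations force $\sum(c-c^*)^2=0$ over those features, and the converse is immediate. Therefore

$$y_{k,W}=E_0\Big(1-\prod_{a=1}^{\nu}\Big(1-\sum_{q=1}^{2r}E_{a,q}\Big)\Big).\tag{2}$$

Products of tests are tests. So (2) expands into at most $(2r+1)^\nu=t^{o(1)}$ tests, each with $O(\nu)$ equations.

**Lemma 5 (Few switches err).** *Assume $\theta p\le1$. Fix a Boolean state $b$, a block $c$ with $(1-\varepsilon)\theta\le\ell_c\le\theta$, and sets $W_1,\dots,W_n$ containing $c$. Put $v=H_cb_c$, $\bar v_k=\min(v_k,1)$, and*

$$Z=\sum_{k=1}^n\Big[(v_k-\bar v_k)+\mathbf 1\{\ell(W_k)\le\theta\}\,|y_{k,W_k}-\bar v_k|\Big].$$

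*Then $\Pr\{Z\ge12n\theta^2p^2+3+z\}\le e^{-z}$ for all $z>0$.*

*Proof.* The summands $Z_k$ are independent. First consider a row with $\ell(W_k)\le\theta$. The other blocks of $W_k$ then hold at most $\varepsilon\theta$ active features.

Call the row *good* if every sample has between $1$ and $2r$ active features of block $c$, and some sample has no other active feature. The first condition always holds when $\theta\le r$. Otherwise it fails with probability at most $2\nu e^{-\Omega(r)}$. The second fails with probability at most $(\varepsilon r)^\nu\le t^{-30}$. So the row is bad with probability at most $1/n$.

Let $X$ count the active features in the data set. If $X\le1$, then $Z_k\le1$, and $Z_k=0$ when the row is good. If $X\ge2$, then $Z_k\le X$. Any $a$ given features all lie in the data set with probability at most $p^a$, so $\Pr\{X\ge a\}\le(\theta p)^a/a!$. Hence

$$\mathbb Ee^{Z_k}\le1+\frac3n+\sum_{a\ge2}\frac{(e\theta p)^a}{a!}\le1+\frac3n+12\theta^2p^2 .$$

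If $\ell(W_k)>\theta$, the same estimate holds with $X=v_k$. Multiply over $k$ and apply Markov's inequality. $\square$

### 3.4 Decoding a block whose load is nearly known

**Proposition 6 (One level).** *For each $\theta\in[1,2s]$ there is a family of $\lesssim t^{19}$ gates with the following property. Each feature $(c,i)$ has a linear combination $f_\theta$ of these gates, with coefficients at most $t^{O(1)}$, such that for all $b\in\Omega(s,1)$, writing $\chi=2b_{ci}-1$:*

*(a) $|f_\theta|\le t^{20}$, and $f_\theta=0$ if $\ell_c>\theta$;*

*(b) $\chi f_\theta\ge-\varepsilon^3$ if $(1-\varepsilon)\theta\le\ell_c\le\theta$;*

*(c) $\chi f_\theta\ge\varepsilon^2/4$ if $(1-\varepsilon)\theta\le\ell_c\le(1-\varepsilon^2)\theta$.*

*Proof.* Write $G=G_c$. There are two ranges of $\theta$, and they share switches in different ways.

**Moderate loads: $\theta\le t^8/\lambda$.** Take $m=\lceil t^{14}/\lambda\rceil$, $n=t^{16}$ and $\rho=t^4$. Then

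$$p=t^{-11},\qquad np=t^5,\qquad \mu\lesssim\lambda^{1/2}t^{-7},\qquad g\lesssim\lambda^{1/2}t^{-10}.$$

For each row $k$, colour the blocks independently and uniformly with $t^3$ colours, and build a switch for each colour class. Let $W_k$ be the class containing $c$. Define a ramp and a staircase,

$$\Gamma(\ell)=(1-\ell/\theta)_+,\qquad \widetilde\Gamma(\ell)=\frac1t\sum_{a=1}^t\mathbf 1\{\ell\le a\theta/t\}.$$

On $\ell\ge0$ they differ by at most $1/t$, and both vanish for $\ell>\theta$. Set

$$f_\theta=\widetilde\Gamma(\ell_c)\Big((Mb_c)_i-\tfrac12\Big)-\sum_kG_{ik}\,\Gamma(\ell(W_k))\,y_{k,W_k}.\tag{3}$$

Over all features, the first term uses $K(m+1)t\lesssim t^{19}$ gates. The second uses at most $nt^3=t^{19}$ switches, and hence $\lesssim t^{19}$ gates by (2). Part (a) holds because $c\in W_k$, $|(Mb_c)_i|\le s$ and $gn\le t^{15}$.

Now assume $(1-\varepsilon)\theta\le\ell_c\le\theta$. The cross-talk is

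$$u=(Mb_c)_i-b_{ci}=\sum_kG_{ik}v_k,\qquad |u|\le\mu\theta .$$

Put $\Delta_k=\Gamma(\ell_c)-\Gamma(\ell(W_k))$. For a fixed state these variables are i.i.d. in $[0,1]$. Since $\Delta_k\le(\ell(W_k)-\ell_c)/\theta$, their mean satisfies $\bar\Delta\le s/(t^3\theta)$. We have

$$\Gamma(\ell_c)v_k-\Gamma(\ell(W_k))y_{k,W_k}=\Gamma(\ell_c)(v_k-\bar v_k)+\Gamma(\ell(W_k))(\bar v_k-y_{k,W_k})+\Delta_k\bar v_k,$$

and $|\sum_kG_{ik}\bar v_k-u|\le gZ$. Substituting into (3),

$$\Big|f_\theta-\frac\chi2\Gamma(\ell_c)\Big|\le\frac{1+\mu\theta}t+\frac{\mu s}{t^3}+2gZ+\Big|\sum_kG_{ik}\bar v_k(\Delta_k-\bar\Delta)\Big|.\tag{4}$$

The first two terms are $\lesssim\lambda^{-1/2}$.

For the third, note that $n\theta^2p^2\le t^{10}/\lambda^2$. Condition on the colourings and apply Lemma 5 with $z=s\log^2t$. There are at most $K(F+1)^s$ pairs $(c,b)$. With probability $1-o(1)$ all of them have $Z\lesssim t^{10}/\lambda^2$, so $gZ\lesssim\lambda^{-3/2}$.

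For the fourth, condition instead on matrices satisfying Lemma 4. The summands are independent, centred and bounded by $g$. Their total variance is at most

$$g^2\bar\Delta\sum_kv_k\le g^2\cdot\frac{s}{t^3\theta}\cdot2t^5\theta=2g^2st^2 .$$

This sum depends on the other blocks only through their loads. So the union bound need only run over the feature, the vector $b_c$ and the list of loads. That is at most $F(N+1)^\theta(s+1)^K=\exp(O(t^8\log t))$ cases. Apply Bernstein's inequality with failure probability $2e^{-z}$, where $z=t^8\log^2t$. With probability $1-o(1)$, the fourth term is in every case

$$O\big(g\sqrt{st^2z}+gz\big)\lesssim\lambda^{-1/2}.$$

Fix an outcome for which all these bounds hold. The right side of (4) is then below $\varepsilon^3$, which gives (b). Under the hypothesis of (c) we have $\Gamma(\ell_c)\ge\varepsilon^2$, which gives (c).

**Large loads: $\theta>t^8/\lambda$.** Put $h=t^{10}/(\lambda\theta)$, so that $\lambda/2\le h\le t^2$. Take

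$$m=\Big\lceil\frac{t^{15}}{\lambda h}\Big\rceil,\qquad n=\Big\lceil\frac{t^{19}\log^2t}{h^2}\Big\rceil,\qquad\rho=\lceil h^{3/2}\rceil .$$

These choices satisfy the hypotheses of Lemmas 4 and 5, and

$$g\theta\lesssim\lambda^{-1/2}h^{3/4}t^{-3/2}\le\lambda^{-1/2},\qquad n\theta^2p^2\lesssim\frac{\theta}{\lambda t}.\tag{5}$$

Choose a prime $P\in[h,2h]$. Label the blocks by distinct polynomials over $\mathbb F_P$ of degree less than $D_0=\lceil6/\eta\rceil$. This is possible because $P^{D_0}\ge K$. Each $a\in\mathbb F_P$ partitions the blocks by the value of their polynomial at $a$. Build all $n$ switches for each of the at most $P^2$ classes. With $W^a$ the class containing $c$, set

$$f_\theta=\sum_{a\in\mathbb F_P}\mathbf 1\{\ell(W^a)\le\theta\}\Big[(Mb_c)_i-\tfrac12-\sum_kG_{ik}\,y_{k,W^a}\Big].\tag{6}$$

The number of gates is $\lesssim KP(m+1)+nP^2\lesssim t^{19}$. Part (a) follows as before, using $P\le2t^2$.

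Suppose $(1-\varepsilon)\theta\le\ell_c$ and $\ell(W^a)\le\theta$. The bracket in (6) differs from $\chi/2$ by at most $gZ$, where $Z$ is formed with every $W_k$ equal to $W^a$. This $Z$ depends only on the restriction of $b$ to $W^a$, which has at most $\theta$ active features.

Apply Lemma 5 with $z=\theta\log^2t$ and take a union bound over at most $KP(F+1)^\theta$ cases. By (5), with probability $1-o(1)$ every such bracket is within $1/4$ of $\chi/2$. Each term of (6) therefore either vanishes or contributes at least $1/4$ to $\chi f_\theta$. This proves (b).

Two distinct labels agree at fewer than $D_0$ points. Averaging over $a$ gives some $a$ with

$$\ell(W^a)-\ell_c\le D_0s/P\le D_0\theta/\lambda\le\varepsilon^2\theta .$$

Under the hypothesis of (c), this term does not vanish. This proves (c). $\square$

### 3.5 The load need not be known

*Proof of Theorem 2.* Take one level for each $\theta_a=(1-\varepsilon^2)^{-a}\le2s$, $a=0,1,\dots$. There are $t^{o(1)}$ levels. The probe for feature $(c,i)$ is

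$$f=\sum_a2^{-a}f_{\theta_a}-t^{21}\,\mathbf 1\{\ell_c=0\}.$$

If $\ell_c=0$, then $f\le-1$, which is the correct sign.

Otherwise let $a_0$ be the first index with $\theta_{a_0}\ge\ell_c$. Earlier levels vanish by (a). For $a\ge a_0$ we have $\ell_c\ge(1-\varepsilon^2)^{a-a_0+1}\theta_a$, so (b) applies while $a-a_0+1\le1/\varepsilon$. Level $a_0+1$ exists and satisfies the hypothesis of (c). Bounding the remaining levels by (a),

$$2^{a_0}\chi f\ge\frac{\varepsilon^2}8-2\varepsilon^3-4t^{20}2^{-1/\varepsilon}\ge\frac{\varepsilon^2}{10}.$$

Hence $\chi f\ge\exp(-t^{o(1)})$ for every feature and every state.

By Lemma 3, all gates together use $t^{19+o(1)}$ ReLUs, with weights at most $\exp(O(\log^{3/2}t))$. Divide all weights and biases by a common factor of that size, so that the columns have norm at most one. One further neuron, which no probe reads, brings each norm to exactly one. The rescaled probes have norm at most $\exp(t^{o(1)})$, so the margin is at least $\exp(-t^{o(1)})$.

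Finally, pick $\delta'\in(\delta,1/19)$ with $\vartheta<10/19-2\delta'$, and put $\eta=19\delta'$. Some $t=d^{1/19-o(1)}$ keeps the neuron count at most $d$. This gives $d^{1+\delta'-o(1)}$ features and sparsity $d^{10/19-2\delta'-o(1)}$. Delete surplus features and pad with zero neurons. $\square$

**Remark 7 (Provenance).** Packing many equations into one is standard for exact threshold gates [4]. The three-moment test comes from data-stream sampling [5], and the polynomial partitions are those of Kautz and Singleton [6]. Chattopadhyay and Mande [7] showed, for a different problem, that combining equality tests with geometrically weighted outputs adds power at depth two. Our contribution is the shared switch and its use to cancel cross-talk.

## 4 Graded amplitudes restore the square root

**Theorem 8 (A barrier after the nonlinearity).** *Consider any layer with a Lipschitz activation $\sigma$, and let $L\ge\log(2d)$. Assume one of the following, and define $R$ accordingly.*

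*(i) $\alpha<1$. Put $R=L^2$.*

*(ii) Each row of $\Phi$ takes at most $q\le e^L$ values. Put $R=q$.*

*(iii) $\sigma$ extends analytically, with bounded derivative, to a strip around the real axis. Put $R=L$.*

*There is a constant $C$, depending only on $\sigma$ and $\alpha$, such that*

$$s\ge CL\sqrt{dR}\quad\text{and}\quad F\ge CL^2dR\qquad\Longrightarrow\qquad\gamma(s,\alpha)\le e^{-L}.$$

The proof builds two random states, one containing a feature $i$ and one avoiding it, on which every neuron has almost the same mean. Features are added one at a time. The main difficulty is to avoid adding the same feature twice when $F$ is only slightly larger than $d$.

### 4.1 Equalising leverage

The leverage of a column of a matrix is the corresponding diagonal entry of the orthogonal projector onto the row space. The next lemma is a form of the Barthe–Forster theorem [8, 9]. We prove the version we use.

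**Lemma 9.** *Given nonzero $v_1,\dots,v_F\in\mathbb R^D$, there are a nonempty $J\subseteq[F]$ and scalars $a_j>0$ such that the vectors $a_jv_j$, $j\in J$, all have the same leverage $h$. Moreover $h\le D/F$ and $h|J|\le D$.*

*Proof.* Choose $J$ to minimise $h=\operatorname{rank}\{v_j:j\in J\}/|J|$, and to be inclusion-minimal among the minimisers. Both inequalities follow. Working in the span of these vectors, put

$$\Lambda(z)=\log\det\sum_{j\in J}e^{z_j}v_jv_j^\top-h\sum_{j\in J}z_j .$$

Adding a constant to all $z_j$ leaves $\Lambda$ unchanged. Relabel $J$ so that $z_1\ge z_2\ge\cdots$, and keep only the greedy basis in the Cauchy–Binet expansion. This gives

$$\Lambda(z)\ge\sum_{a<|J|}(z_a-z_{a+1})\big(\operatorname{rank}\{v_1,\dots,v_a\}-ha\big)-O(1),$$

where the constant does not depend on $z$. Every coefficient is positive by minimality of $J$. So $\Lambda$ is coercive modulo constants and has a minimiser. There, $\partial_j\Lambda=0$ says that $e^{z_j/2}v_j$ has leverage $h$. $\square$

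### 4.2 Hiding one feature from every neuron

**Definition 10 (Increment rank).** A layer has *increment rank at most $D$ up to error $\zeta$* if there are a random amplitude $A\in[\alpha,1]$ and vectors $v_1,\dots,v_F\in\mathbb R^D$ with the following property. For each neuron $k$ and each $\omega\in\mathbb R$, some $\psi\in\mathbb R^D$ satisfies

$$\big|\mathbb E\,\sigma(\omega+A\Phi_{kj})-\sigma(\omega)-\langle\psi,v_j\rangle\big|\le\zeta\qquad\text{for all }j.$$

**Proposition 11 (Hiding).** *Suppose $\sigma$ is $1$-Lipschitz and Definition 10 holds. Let $T\ge4$, $F\ge6T^2D$ and $s\ge n:=\lceil5T\sqrt D\rceil$. Then there are a feature $i$ and random states $b^+,b^-\in\Omega(s,\alpha)$, with $b_i^+\ne0$ and $b^-_i=0$, such that*

$$\|\mathbb E\,x(b^+)-\mathbb E\,x(b^-)\|_\infty\le4n\zeta+O\big(nT^2De^{-T/4}\big).$$

*Proof.* If some $v_i=0$, take $b^+=Ae_i$ and $b^-=0$. Otherwise keep $\lceil6T^2D\rceil$ features and apply Lemma 9, so that $h\le1/(6T^2)$. Normalise $\max_ja_j=1$, and let $i$ attain the maximum.

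Let $V$ have columns $a_jv_j$ for $j\in J$, and let $\Pi$ project onto its row space. Put $Q=(\Pi-hI)/(1-h)$. Then

$$VQ=V,\qquad Q_{jj}=0,\qquad\sum_lQ_{lj}^2=\frac h{1-h}\le2h .$$

**Step 1: rates.** Define $\pi\in\mathbb R_{>0}^J$ by

$$\pi_l^2=T^2\Big(Q_{li}^2+\frac h{|J|}+\sum_jQ_{lj}^2\pi_j^2\Big).\tag{7}$$

The nonnegative matrix $(T^2Q_{lj}^2)$ has column sums at most $1/3$. A Neumann series therefore solves (7), with $\|\pi\|_2^2\le\frac92hT^2\le1$. By Cauchy–Schwarz, $\|\pi\|_1\le T\sqrt{9D/2}$.

**Step 2: avoiding features already used.** Call $S\subseteq J$ *safe* if $\sum_{j\in S}|Q_{lj}|\pi_j\le\pi_l/4$ for all $l$. We claim that for safe $S$ and $\tau\in\{0,T/4\}$ there is a vector $y=y(S,\tau)$ with

$$0\le y\le2\pi,\qquad y|_S=0,\qquad Vy=V\pi+\tau v_i .\tag{8}$$

By (7), the vector $y^0=\pi+\tau Qe_i$ lies between $\frac34\pi$ and $\frac54\pi$. On vectors supported in $S$, the map $\xi\mapsto(y^0+Q\xi)|_S$ contracts the norm $\max_l|\xi_l|/\pi_l$ by a factor $1/4$. Its fixed point satisfies $|\xi|\le\frac53\pi$, and so $|Q\xi|\le\frac5{12}\pi$. Then $y=y^0+Q\xi-\xi$ satisfies (8).

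**Step 3: two processes.** A *draw with rates $y$* picks feature $j$ with probability $a_jy_j/n$, and picks nothing with the remaining probability. The picked feature is added to the state with an independent amplitude distributed as $A$. All rates below sum to at most $2\|\pi\|_1+T/4\le n$. A *reference draw* has rates $\pi+\frac T4e_i$.

Each process starts from the zero state and makes $n$ draws. Let $S$ consist of $i$ and the features picked so far. While $S$ is safe:

- the negative process uses rates $y(S,T/4)$;
- the positive process uses $y(S,0)+\frac T4e_i$ until it picks $i$, and $y(S,T/4)$ afterwards.

If $S$ becomes unsafe, the process finishes with reference draws, and repetitions are allowed.

In every case, $V$ applied to the rates equals $V\pi+\frac T4v_i$. By Definition 10, exchanging such a draw for a reference draw changes a neuron's expected output by at most $2\zeta$, at any offset $\omega$. Exchange the draws from last to first. At each exchange, condition on the past and on the later reference draws, which together fix $\omega$. Each process is then within $2n\zeta$ of the pure reference process in every neuron's mean, so the two are within $4n\zeta$ of each other.

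**Step 4: exceptional events.** Fix $l$ and put $Y=(T/\pi_l)\sum_{j\in S}|Q_{lj}|\pi_j$. By (7), each feature contributes at most $1$ to $Y$. While $S$ is safe, the conditional mean of an increment is at most

$$\frac2n\sum_j\pi_j\cdot\frac{T|Q_{lj}|\pi_j}{\pi_l}\le\frac2n\|\pi\|_2\le\frac2n,$$

by Cauchy–Schwarz and (7). Stop the process when $S$ first becomes unsafe. Then $\mathbb Ee^Y\le e\,(1+2(e-1)/n)^n\le e^5$. An unsafe set has $Y>T/4$ for some $l$, so it occurs with probability at most $|J|e^{5-T/4}$. The positive process stays safe and never picks $i$ with probability at most $e^{-T/4}$.

Outside these events both outputs lie in $\Omega(s,\alpha)$ and have the required $i$th entry. On these events, replace the positive output by $e_i$ and the negative output by $0$. Since $|\Phi_{kj}|\le1$, this changes each neuron by at most $n+1$. $\square$

### 4.3 Three sources of low increment rank

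*Proof of Theorem 8.* Rescale $\sigma$ to be $1$-Lipschitz, which changes the margin by a constant factor. Let $T=C_1L$ for a large constant $C_1$, and let $\zeta=e^{-T}$. We give each neuron its own coordinates in the vectors $v_j$.

In case (ii), take $A=1$ and use the indicators of the $q$ weight values. The error is zero.

In case (iii), take $A=1$. The function $w\mapsto\sigma(\omega+w)-\sigma(\omega)$ is analytic and bounded, uniformly in $\omega$, on a fixed complex neighbourhood of $[-1,1]$. On each of $O(1)$ subintervals it is within $\zeta$ of a Taylor polynomial of degree $O(T)$. So $O(T)$ piecewise monomials in $w=\Phi_{kj}$ suffice.

In case (i), the amplitude supplies the smoothness. Put $\Delta=\log(1/\alpha)$ and let $\xi\sim N(-\Delta/2,\ \Delta^2/(16T))$. Let $A$ be $e^\xi$ clipped to $[\alpha,1]$. Clipping occurs with probability at most $2e^{-2T}$.

Weights of size below $\zeta$ receive the zero vector. Write any other weight as $\pm e^u$ with $u\in[-T,0]$, and put

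$$\varphi(z)=\sigma\big(\omega\pm e^{\min(z,0)}\big)-\sigma(\omega),\qquad|\varphi|\le1 .$$

The expected increment is within $4e^{-2T}$ of $\mathbb E\,\varphi(u+\xi)$. This Gaussian convolution is entire in $u$ and is bounded by $\exp(8T(\operatorname{Im}u)^2/\Delta^2)$. Apply Cauchy's estimate on a disc of radius $\Delta$ with real centre. On the concentric interval of length $\Delta$, the Taylor polynomial of degree $\lceil14T\rceil$ has error at most $e^{8T}2^{-14T}$. The two errors sum to at most $\zeta$. Covering both signs takes $2\lceil T/\Delta\rceil$ intervals, so $O_\alpha(T^2)$ coordinates suffice.

In each case $D=O(dR)$, so Proposition 11 applies when $C$ is large. The two means lie in the two convex hulls of Definition 1. Their Euclidean distance is at most $e^{-T/4}$ times a fixed polynomial in $d$, $T$ and, in case (ii), $q$. Since $d,q\le e^L$, a large $C_1$ gives $\gamma\le e^{-L}$. $\square$

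**Corollary 12 (The exponent jumps at $\alpha=1$).** *Fix $0<\delta<1/76$ and let $F=\lfloor d^{1+\delta}\rfloor$. Let $\vartheta^*(\alpha)$ be the supremum of all $\vartheta$ for which ReLU layers can achieve $\gamma(\lfloor d^\vartheta\rfloor,\alpha)\ge\exp(-d^{o(1)})$. Then*

$$\vartheta^*(\alpha)=\tfrac12\quad\text{for every }\alpha<1,\qquad\qquad\vartheta^*(1)\ge\tfrac{10}{19}-2\delta>\tfrac12 .$$

*Proof.* The second claim is Theorem 2. If $\alpha<1$ and $\vartheta>1/2$, Theorem 8(i) applies with $L=d^c$ for a small $c>0$. Hence $\vartheta^*(\alpha)\le1/2$.

Conversely, random unit columns have coherence $\mu=O(\sqrt{\log d/d})$. With all biases equal to $s$, the ReLU acts as the identity. Probing each feature with its own column gives margin at least $\alpha/2-s\mu$. $\square$

**Remark 13 (Many weight levels are necessary).** The switches use block labels as weights, so a neuron has many distinct weights. By Theorem 8(ii), any layer that exceeds exponent $1/2$ in the setting of Corollary 12 needs $d^{\Omega(1)}$ distinct weights in some neuron.

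## 5 Without a margin, smooth activations reach the dimensional limit

Say that $\sigma$ has an *exponential limit* if $c_n(\sigma(\beta_n+\tau_nu)-c_n')\to e^u$ for every real $u$, for some real sequences with $0<\tau_n\le1$. With $\beta_n=-n$, this holds for the logistic function, softplus and SiLU ($\tau_n=1$), for tanh ($\tau_n=1/2$), and for GELU ($\tau_n=1/n$). All five also satisfy hypothesis (iii) of Theorem 8.

**Proposition 14.** *If $\sigma$ has an exponential limit and $F\ge d+2\ge4$, the largest Boolean frontier of a width-$d$ layer is $\lfloor d/2\rfloor$.*

*Proof.* Let $s=\lfloor d/2\rfloor$ and $p_b(z)=\prod_{j:b_j=1}(1-z/j)^2$. Then $p_b(i)=0$ if $b_i=1$, and $p_b(i)>0$ otherwise. Put $\Phi_{kj}=2\log(1+z_k/j)$ for distinct positive $z_1,\dots,z_{2s}$, chosen small enough that the columns have norm at most one.

Now $e^{(\Phi b)_k}=p_b(-z_k)$ and $p_b(0)=1$. By Lagrange interpolation, $p_b(i)$ is an affine function of these $2s$ exponentials, so every feature is separable. Separability consists of finitely many strict inequalities. It therefore survives replacing the exponential by a sufficiently late term of the approximating sequence.

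For the upper bound, the affine probes of $d+2$ features satisfy a nontrivial relation $\sum_ic_if_i=0$. After changing all signs if necessary, at most $s+1$ coefficients are positive. On the state supported on those indices, correct probes would give $\sum_ic_if_i>0$. $\square$

The polynomial is that of Alon, Frankl and Rödl [10], and the upper bound is the usual Radon argument. We add only the observation that one layer computes the embedding.

## 6 Background and related work

### 6.1 Linear encoders

The closest work is [1] and that of Garg, Kleinberg and Peng [2]. The latter show that linear storage with linear access is possible with $d=O(s^2\log F)$. For $F\gtrsim s^3$ they show that it requires $d=\Omega(s^2\log(F/s)/\log s)$. Their lower bound covers Boolean classification and an activation applied after the probe.

Ivanitskiy, Jasper, King and Mixon [11] apply a ReLU after the tied decoder $\Phi^\top$. They find worst-case thresholds of order $\sqrt d$ for equiangular tight frames. In all these models the probe reads a linear image of the state, so (1) applies. Random supports allow nearly linear sparsity [1, 11], but that is a weaker guarantee.

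### 6.2 Computation in superposition

Layers with fewer ReLUs than features appear in the toy models of [12], the compressed-computation task of [13], and the constructions of [14, 15]. Those works use the nonlinearity to compute functions of the features. Theorem 2 uses it to make the features themselves readable at a sparsity that no linear code of the same width supports.

### 6.3 Unrestricted encoders

If $b\mapsto x(b)$ is arbitrary, separability is a sign-rank question and dimension about $2s$ suffices [10]. Bangachev, Bresler, Kogan and Polyanskiy [16] obtain margin of order $s^{-1/2}$ in dimension $O(s\log(F/s))$. The obstruction in Theorem 8 therefore comes from computing the representation with one layer. It cannot be derived from the dimension of the representation alone.

## 7 Limitations

1. **The Boolean exponent is not determined.** At constant load, the best ReLU frontier lies between $d^{10/19-o(1)}$ and $d/2$. For $F\ge d^{1+1/76}$ our construction gives no gain.

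2. **The construction is not practical.** It needs very large $d$, and its proved margin is smaller than every inverse polynomial. We do not know whether a polynomial gain is compatible with an inverse-polynomial margin.

3. **Biases are used.** The networks of [1] have none. A bias can be absorbed into the code if one feature is always active or if all states have the same size.

4. **Theorem 8 bounds the margin.** It does not exclude exact separability on graded states at a still smaller margin. It also needs at least polylogarithmic load, so it does not cover $F=2d$.

## 8 Discussion

**The collision frontier of a code does not bound its layer.** A code can fail the leverage criterion of [1] at sparsity about $\sqrt{2d}$ and still support exact affine recovery at a polynomially larger sparsity after its ReLU. A negative certificate computed from $\Phi b$ applies only to the preactivations.

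**Boolean and graded states differ in the exponent.** For the best linear codes, a fixed amplitude range does not change the square-root scaling. After one ReLU it changes the exponent attainable at subexponential margin. A capacity established for a nonlinear layer on Boolean states therefore need not transfer to continuous inputs, even when all active amplitudes lie in $[0.99,1]$.
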